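# Mixing Depth: Tight Bounds on Layer-wise Neighborhood Mixing via the Nullity of the Normalized Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

MixHop combines several powers of the normalized adjacency matrix $\hat A$ in every layer, whereas several related models combine them only once. We determine how many times the combination has to be repeated. We consider networks that access the graph only through $\hat A$, and count their nested concatenations while leaving depth, width and activations unrestricted. The worst-case count is set by the nullity $\nu$ of $\hat A$. On a given graph with given features, $2\nu+1$ concatenations reproduce the output of any such network. For every $\nu$, this number is necessary on a bounded-degree graph with $10\nu+10$ nodes, already to match a MixHop network of width six. For uniform approximation over all graphs of bounded size and nullity at most $\nu$, with bounded features, the exact number is $2\nu+2$ for $\nu\ge1$ and one for $\nu=0$. Finally, when $\hat A$ is invertible, reducing to one concatenation can require a receptive radius linear in the number of nodes, and a linear radius suffices.

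## 1. Introduction

Graph Convolutional Networks (GCNs) alternate two operations: averaging over neighborhoods, and transforming each node's vector (Kipf & Welling, 2017). Many of their successors add a third, which places side by side signals that have been propagated in different ways. This operation appears in residual connections, in separate weights for a node and its neighbors, and in polynomial filters.

MixHop (Abu-El-Haija et al., 2019) is built around it. Each layer concatenates the outputs of several adjacency powers. Its authors prove that the model represents differences between hops, called *Delta Operators*, and more general linear combinations of hops, while the vanilla GCN does not. They distinguish their model from its predecessors by the fact that it mixes the powers in every layer.

However, their constructions mix only once, and then apply a linear map at each node. The theorems therefore leave open whether repetition adds anything. A model that mixes once or twice, and otherwise runs very deep nonlinear GCNs, might be just as expressive.

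In this work, we extend the separation between no mixing and one mixing to an infinite hierarchy, and find where it ends. The *mixing depth* of a network is the largest number of concatenations on a path from its input to its output. Let $\nu$ be the nullity of $\hat A$. For networks that access the graph only through $\hat A$, we prove the following.

- For every $\nu$, we construct a bounded-degree graph on which a small MixHop network of mixing depth $2\nu+1$ separates two nodes. No network of smaller mixing depth separates them, whatever its size, powers and activations (Theorem 1).
- This lower bound cannot be raised. On any given input, $2\nu+1$ concatenations suffice, if high powers, many vanilla layers and skip connections from the input are allowed (Theorem 2).
- If one network must serve all bounded features and all graphs with at most $n\ge10\nu+10$ nodes and nullity at most $\nu$, the exact mixing depth for uniform approximation is $2\nu+2$. For $\nu=0$ it is one (Theorems 3 and 4).
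- On graphs with invertible $\hat A$, the lower bounds persist against networks whose receptive radius is sublinear in the number of nodes (Theorem 5).

The results concern what networks can represent. We make no claims about training.

## 2. Preliminaries

### 2.1 Notation

Graphs are simple and undirected. A graph with $n$ nodes has adjacency matrix $A$ and features $X\in\mathbb R^{n\times s}$. As in Kipf & Welling (2017), $\hat A=D^{-1/2}(A+I)D^{-1/2}$, where the diagonal matrix $D$ holds the row sums of $A+I$. Thus $\hat A$ is symmetric and nonnegative, with positive diagonal.

We write $Z=\ker\hat A$ and call $\dim Z$ the *nullity* of the graph. It equals the multiplicity of $-1$ as an eigenvalue of $A$.

A *signal* is a real function on the nodes. Signals are multiplied entrywise, and $\mathbf 1_C$ is the indicator of a set $C$. A matrix or a set of signals *separates* two nodes if one of its columns or members takes different values on them.

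### 2.2 Graph Convolution Layers

A MixHop layer with set of powers $P$ computes

$$H\ \longmapsto\ \big\Vert_{j\in P}\ \sigma\big(\hat A^jHW_j\big),$$

where $\Vert$ is column-wise concatenation. The vanilla GCN layer is the case $P=\{1\}$.

A *row map* applies one function to every row of a matrix. A *perceptron* is a row map with one hidden ReLU layer and biases. On finitely many rows, every row map agrees with a perceptron: project the rows injectively to a line and interpolate piecewise linearly.

### 2.3 Algebras of Signals

An *algebra* is a space of signals that contains the constants and is closed under products. Equivalently, it consists of all signals that are constant on the classes of some partition of the nodes.

We write $\langle U\rangle$ for the algebra generated by a set of signals $U$, or by the columns of a matrix $U$. The members of $\langle H\rangle$ are exactly the scalar row maps of $H$. The one-hot encoding of the distinct rows of $H$ is a row map whose output has column span $\langle H\rangle$. For algebras $E$ and $F$, the span $F\cdot E$ of all products $fe$ is the algebra they generate together.

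An algebra $E$ is *invariant* if $\hat AE\subseteq E$. Invariant algebras correspond to equitable partitions of the weighted graph $\hat A$ (cf. Godsil & Royle, 2001). We write $[U]$ for the smallest invariant algebra containing $U$.

The orthogonal projection $Q$ onto an algebra $E$ averages over its classes, so

$$Q(ef)=e\,Qf\qquad\text{for } e\in E\text{ and every signal } f. \tag{1}$$

If $E$ is invariant, then $Q$ commutes with $\hat A$, because $\hat A$ is symmetric.

## 3. Mixing Depth

We begin with the class of models to which the lower bounds apply.

**Definition 1 (Mixing depth and reach).** A *network* is a finite acyclic computation that starts from $X$ and uses three operations:

- *propagation*, $H\mapsto\hat AH$;
- an arbitrary *row map*;
- *concatenation* of any number of previously computed matrices.

The *mixing depth* of a computed matrix is the largest number of concatenations on a path from $X$ to it. Its *reach* is the largest number of propagations on such a path. The mixing depth and reach of a network are those of its output.

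A vanilla GCN of any depth has mixing depth zero. DCNN (Atwood & Towsley, 2016), N-GCN (Abu-El-Haija et al., 2018), SIGN (Frasca et al., 2020) and jumping-knowledge GCNs (Xu et al., 2018), when run with $\hat A$, have mixing depth one. A MixHop layer, a polynomial filter and a residual sum each add at most one.

All three operations preserve $[X]$. Hence **every column computed by any network lies in $[X]$**.

### 3.1 An Architecture That Mixes Rarely

Our upper bounds use a single architecture. A *block of size $m$* performs these steps.

1. Apply a row map.
2. Replace $H$ by $\hat AH\,\Vert\,\hat A^2H\,\Vert\cdots\Vert\,\hat A^mH$, and apply a row map.
3. Repeat $m$ times: propagate, and apply a row map.

All these row maps may differ. When they are perceptrons, step 3 is a vanilla ReLU GCN with biases and a linear readout. We chain blocks with skip connections from the input:

$$H_1=\mathrm{Block}_1(X),\qquad H_{t+1}=\mathrm{Block}_{t+1}(X\,\Vert\,H_t). \tag{2}$$

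### 3.2 Computational Complexity

Computing $H_t$ takes $2t-1$ concatenations and $2mt$ multiplications by $\hat A$. For a given input with $n$ nodes we will take $m=n$ and one-hot row maps, so each propagated matrix has at most $n$ columns. For the uniform approximation in Section 3.4 we give no bound on the width.

### 3.3 Representational Capability

**Theorem 1.** *For every $k\ge0$ there is a connected graph $G_k$ with $n=10k+10$ nodes, maximum degree at most $8$, nullity $k$, and a scalar feature with values in $\{-1,0,1\}$, with the following properties.*

*(a) Two particular nodes are separated by a bias-free ReLU MixHop network $M_k$ of mixing depth $2k+1$. It has $4k+3$ layers, width at most $6$, powers in $\{0,1,2\}$ and weights in $\{-1,0,1\}$.*

*(b) No network of mixing depth at most $2k$ separates these nodes.*

*(c) Some binary labeling of all nodes is fitted exactly at mixing depth $2k+1$, while every network of mixing depth $t\le2k$ has accuracy at most $\frac12+\frac{5t+13}{2n}$.*

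**Theorem 2.** *Fix a graph with $n$ nodes and nullity $\nu$, and fix its features. The output of any network on this input is also the output of a network with at most $2\nu+1$ concatenations and reach at most $2n(\nu+1)$, whose row maps are perceptrons.*

The construction alternates two situations in which a product of signals cannot be formed without mixing. In the first, one factor is available only after an even number of propagations, and the other only after an odd number. In the second, one factor needs a propagation to arrive, and the other lies in $Z$ and is erased by it.

**Proof of Theorem 1.**

*The graph.* The nodes are divided into cliques called *cells*. A cell carries one or two *signs*, and has one node for each assignment of $\pm1$ to them. We view a sign as a signal that is zero outside its cell.

| Cell | Nodes | Signs | Product of the signs |
|---|---|---|---|
| $B_0$ | 2 | $b_0$ | |
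| $B_i$, $1\le i\le k$ | 4 | $a_i,\ b_i$ | $x_i=a_ib_i$ |
| $B_{k+1}$ | 2 | $a_{k+1}$ | |
| $C_i$, $0\le i\le k$ | 4 | $c_i,\ d_i$ | $p_i=c_id_i$ |
| $R_i$, $0\le i\le k$ | 2 | $r_i$ | |

Call the signals in the last two columns *characters*. The *index* of a cell or character is its subscript. The characters and the cell indicators together form an orthogonal basis of all signals.

To *link* a character $\chi$ on a cell $C$ to a character $\chi'$ on another cell $C'$, join $u\in C$ to $v\in C'$ whenever $\chi(u)=\chi'(v)$. For $0\le i\le k$ we make four links:

$$c_i\sim b_i\sim r_i\sim d_i,\qquad p_i\sim a_{i+1}.$$

Two cells share at most one link. The graph is connected and has $10k+10$ nodes. Its degrees are constant on each cell and at most $8$. The feature is

$$x=b_0+x_1+\dots+x_k,$$

and the two particular nodes are those of $B_{k+1}$.

A cell $C$ contributes $\mathbf 1_C\mathbf 1_C^\top$ to $A+I$. A link contributes $\frac12(\mathbf 1_C\mathbf 1_{C'}^\top+\chi\chi'^\top)$ and its transpose. Since $D$ is constant on cells, we obtain the following rule.

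> **Propagation rule.** $\hat A$ preserves the span of the cell indicators. It maps each character to a combination, with positive coefficients, of the characters linked to it. In particular, $\hat Ax_i=0$.

*The nullity.* Apart from $x_1,\dots,x_k$, the links arrange the characters into paths with two or four vertices. On the span of such a path, $A+I$ is tridiagonal of even order, with zero diagonal and nonzero entries next to the diagonal. It is therefore nonsingular there.

For $w$ in the span of the indicators, let $w_C$ be the sum of $w$ over the cell $C$. Then

$$2w^\top(A+I)w=w_{B_0}^2+w_{B_{k+1}}^2+\sum_{i=0}^k\Big(w_{R_i}^2+(w_{B_i}+w_{R_i}+w_{C_i})^2+(w_{C_i}+w_{B_{i+1}})^2\Big).$$

If this is zero, then $w_{B_0}$ and all $w_{R_i}$ vanish, and then so do $w_{C_0},w_{B_1},w_{C_1},\dots$ in turn. So $A+I$ is nonsingular on this span too, and the nullity is exactly $k$.

*Part (a).* Define the entrywise operation

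$$f*g=|f+g|-|f-g|=2\,\mathrm{sign}(fg)\min(|f|,|g|).$$

The network $M_k$ sets $h_0=x$, computes

$$y_i=\hat A\big(\hat Ah_i*\hat A^2h_i\big),\qquad h_{i+1}=x*y_i, \tag{3}$$

and outputs $y_k$. The first $*$ uses the two-hop difference $\hat Ah_i-\hat A^2h_i$.

Suppose that $\hat Ah_i$ is a positive multiple of $\hat Ab_i$, which holds for $i=0$. Then $\hat Ah_i$ is a positive combination of $c_i$ and $r_i$, and $\hat A^2h_i$ is a positive combination of $b_i$ and $d_i$. Their supports overlap only on $C_i$, so applying $*$ gives a positive multiple of $p_i$. Hence $y_i$ is a positive multiple of $a_{i+1}$. If $i<k$, then $h_{i+1}$ is a positive multiple of $x_{i+1}a_{i+1}=b_{i+1}$, and the induction continues. Thus $y_k$ is a positive multiple of $a_{k+1}$, and separates the two nodes.

To implement (3), store a signal $f$ as the two columns $\sigma(f)$ and $\sigma(-f)$, where $\sigma$ is the ReLU. Both $f$ and $|f|$ are signed sums of these columns. One round uses four layers.

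| Powers | Signals stored |
|---|---|
| $\{0,1,2\}$ | $x,\ \ \hat Ah_i,\ \ \hat A^2h_i$ |
| $\{0\}$ | $x,\ \ \hat Ah_i+\hat A^2h_i,\ \ \hat Ah_i-\hat A^2h_i$ |
| $\{0,1\}$ | $x,\ \ y_i$ |
| $\{0\}$ | $x,\ \ x+y_i,\ \ x-y_i$ |

The last round ends at its third layer, which uses only the power $1$, and $y_k$ is read off linearly. This gives the stated parameters. The reach is $3k+3$.

*Part (b).* We define four families of spaces. Each is spanned by all cell indicators and the characters listed. The first family is defined for $0\le i\le k+1$, and the others for $0\le i\le k$.

| Space | Characters |
|---|---|
| $\mathrm{Inv}_i$ | all of index less than $i$, and $a_i$ if $i\ge1$ |
| $\mathrm{Even}_i$ | those of $\mathrm{Inv}_i$, together with $b_i$, $d_i$ and $x_1,\dots,x_k$ |
| $\mathrm{Odd}_i$ | those of $\mathrm{Inv}_i$, together with $c_i$ and $r_i$ |
| $\mathrm{All}_i$ | all of index at most $i$, together with $x_1,\dots,x_k$ |

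On every four-node cell, each list contains none, one or all three of the characters. Hence every space is an algebra. The propagation rule gives

$$\hat A\,\mathrm{Inv}_i\subseteq\mathrm{Inv}_i,\quad \hat A\,\mathrm{Even}_i\subseteq\mathrm{Odd}_i,\quad \hat A\,\mathrm{Odd}_i\subseteq\mathrm{Even}_i,\quad \hat A\,\mathrm{All}_i\subseteq\mathrm{Inv}_{i+1}. \tag{4}$$

Comparing the lists gives

$$\mathrm{Even}_i+\mathrm{Odd}_i\subseteq\mathrm{All}_i,\qquad \mathrm{All}_i+\mathrm{Inv}_{i+1}\subseteq\mathrm{Even}_{i+1}, \tag{5}$$

where the second inclusion is for $i<k$. We claim the following for $0\le i\le k$.

- A matrix of mixing depth $2i$ has all its columns in $\mathrm{Even}_i$, or all in $\mathrm{Odd}_i$.
- A matrix of mixing depth $2i+1$ has all its columns in $\mathrm{All}_i$, or all in $\mathrm{Inv}_{i+1}$.

We use induction along the computation. The input lies in $\mathrm{Even}_0$. A row map preserves every algebra. By (4), a propagation keeps a matrix within the two alternatives for its depth. A concatenation takes inputs of smaller mixing depth, and by (5) these all lie in the first alternative for the new depth. This proves the claim.

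Consequently,

$$\text{every matrix of mixing depth at most } 2i \text{ has its columns in } \mathrm{All}_i. \tag{6}$$

All members of $\mathrm{All}_k$ are constant on $B_{k+1}$, which proves (b).

*Part (c).* Use the labeling $Y=b_0+\sum_{i=1}^{k+1}a_i+\sum_{i=0}^k(c_i+r_i)$, which takes values $\pm1$.

The computation in (a) shows that $[X]$ contains every $p_i$, every $a_i$, and $b_1,\dots,b_k$. So it contains $b_0=x-\sum_{i=1}^k a_ib_i$. It also contains $c_i$ and $r_i$, which are multiples of $p_i^2\,\hat Ab_i$ and $(1-p_i^2)\,\hat Ab_i$. Thus $Y\in[X]$. The proof of Theorem 2 below, which does not use Theorem 1, computes every member of $[X]$ with at most $2k+1$ concatenations.

For mixing depth $t\le2k$, put $i=\lceil t/2\rceil$. By (6), predictions are constant on the classes of $\mathrm{All}_i$. Inside the cells of index greater than $i$, each such class is a whole cell or a level set of some $x_j$ on $B_j$. It therefore carries both labels equally often. The remaining cells have $10i+8\le5t+13$ nodes, which gives the bound. ∎

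The position of a concatenation also matters. The ten-node graph $G_0$ has invertible $\hat A$, so one concatenation suffices there. But suppose a model concatenates any number of GCNs and then applies only a row map, as N-GCN does. By (6) its output lies in $\mathrm{All}_0$, so it cannot separate the nodes of $B_1$.

We now turn to the upper bound. For any graph and features, define

$$F=\langle X\rangle,\qquad E_0=\mathbb R\mathbf 1,\qquad E_{t+1}=\big[\hat A(F\cdot E_t)\big].$$

The recursion is monotone and $E_0\subseteq E_1$, so $E_0\subseteq E_1\subseteq\dots\subseteq[X]$. If $E_{t+1}=E_t$, then $F\cdot E_t$ is invariant and contains $F$. Hence

$$E_{t+1}=E_t\quad\Longrightarrow\quad F\cdot E_t=[X]. \tag{7}$$

The first lemma shows that one block advances this chain by one step. The second shows that each strict step after $E_1$ uses up a dimension of the kernel.

**Lemma 1.** *On a given input with at most $m$ nodes, the row maps in (2), with blocks of size $m$, can be chosen as perceptrons so that $\langle H_t\rangle=E_t$ for all $t\ge1$.*

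**Proof of Lemma 1.** Let every row map be the one-hot encoding of the rows it receives. It suffices to show that a block whose input generates the algebra $W$ has an output that generates $[\hat AW]$.

The concatenation in step 2 has column span $K=\hat AW+\dots+\hat A^mW$. By the Cayley–Hamilton theorem, $\hat AK\subseteq K$. A symmetric matrix is injective on its range, and $K$ lies in the range of $\hat A$. Hence $\hat AK=K$.

Step 3 produces the algebras $U_{i+1}=\langle\hat AU_i\rangle$, starting from $U_0=\langle K\rangle$. We have $U_1\supseteq\langle\hat AK\rangle=U_0$. The recursion is monotone, so the whole sequence increases. The dimensions lie between $1$ and $m$, so $U_{m+1}=U_m$, and $U_m$ is invariant. It contains $\hat AW$. Conversely, every invariant algebra containing $\hat AW$ contains all the $U_i$. Thus $U_m=[\hat AW]$. ∎

**Lemma 2.** *For $t\ge1$ we have $F\subseteq E_t+Z$. If also $E_{t+1}\ne E_t$, then $\dim(Z\cap E_{t+1})>\dim(Z\cap E_t)$.*

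**Proof of Lemma 2.** Let $Q_t$ be the orthogonal projection onto $E_t$, and let $f\in F$. Since $\hat Af\in E_1\subseteq E_t$, we have $\hat AQ_tf=Q_t\hat Af=\hat Af$. So $f-Q_tf\in Z$, which is the first statement.

It follows that $Q_{t+1}f-Q_tf$ lies in $Z\cap E_{t+1}$. It is also orthogonal to $E_t$. Suppose that $Z\cap E_{t+1}=Z\cap E_t$. Then this difference vanishes for every $f\in F$. For $e\in E_t$, the signal $\hat A(ef)$ lies in $E_{t+1}$, so (1) gives

$$\hat A(ef)=Q_{t+1}\hat A(ef)=\hat A\big(e\,Q_{t+1}f\big)=\hat A\big(e\,Q_tf\big)\in E_t .$$

Thus $\hat A(F\cdot E_t)\subseteq E_t$, and $E_{t+1}=E_t$. ∎

**Proof of Theorem 2.** It suffices to compute a matrix that generates $[X]$, since a final row map then yields any matrix with columns in $[X]$. Apply Lemma 1 with $m=n$.

If $E_t=E_{t+1}$ for some $1\le t\le\nu$, then $X\Vert H_t$ generates $[X]$ by (7). It uses $2t\le2\nu$ concatenations.

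Otherwise, Lemma 2 gives $\dim(Z\cap E_{\nu+1})\ge\nu$, so $Z\subseteq E_{\nu+1}$. The same lemma then gives $F\subseteq E_{\nu+1}$, and hence $E_{\nu+1}=[X]$. The matrix $H_{\nu+1}$ uses $2\nu+1$ concatenations.

In both cases the reach is at most $2n(\nu+1)$. ∎

### 3.4 General Graphs and Features

The network of Theorem 2 depends on its input. The definitions of Abu-El-Haija et al. (2019) ask for one choice of parameters that works across graphs and features. We treat an approximate version of that requirement.

**Definition 2 (Uniform approximation).** Let $\Omega_{n,\nu}$ be the set of triples $(G,X,u)$ in which $G$ has at most $n$ nodes and nullity at most $\nu$, the rows of $X$ lie in $[-1,1]^s$, and $u$ is a node of $G$. A network defines a function on $\Omega_{n,\nu}$ through its output at $u$. It is *approximable at mixing depth $t$* if this function is a uniform limit of functions defined by networks of mixing depth at most $t$.

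Put $\mu(0)=1$, and $\mu(\nu)=2\nu+2$ for $\nu\ge1$.

**Theorem 3.** *For $\nu\ge0$ and $n\ge10\nu+10$, some ReLU MixHop network of width at most $6$, with scalar input, is not approximable on $\Omega_{n,\nu}$ at mixing depth $\mu(\nu)-1$.*

**Theorem 4.** *For all $n$, $\nu$ and $s$, every network with continuous row maps is approximable on $\Omega_{n,\nu}$ at mixing depth $\mu(\nu)$. The approximating networks have $\mu(\nu)$ concatenations in total, and their row maps are perceptrons.*

In particular, on graphs of bounded size with invertible $\hat A$, a single block approximates ReLU MixHop networks of any depth. On paths and cycles of bounded size, whose nullity is at most two, six concatenations suffice.

**Proof of Theorem 3.** For $\nu=0$, use $M_0$ and Theorem 1(b).

For $\nu\ge1$, modify the last layer of $M_\nu$ so that it also keeps $x$. The target output is then $(x,y_\nu)$. Consider any network of mixing depth at most $2\nu+1$. Trace its output backward through row maps and propagations, until a concatenation or the input is reached.

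Suppose that this stretch contains a propagation. Take the graph consisting of one edge, with features $1$ and $-1$. It has nullity one, and the two rows of $\hat A$ are equal. The network gives both nodes the same output, so its error in the first coordinate is at least $1$.

Otherwise, the output is a row map of the input, or of a concatenation of matrices of mixing depth at most $2\nu$. On $G_\nu$ it lies in $\mathrm{All}_\nu$ by (6), so it is constant on $B_{\nu+1}$. There $y_\nu$ takes two opposite nonzero values.

In both cases the error is at least a positive number that does not depend on the network. ∎

For Theorem 4 we must separate nodes that belong to two different inputs. Their disjoint union can have nullity $2\nu$, so applying Theorem 2 to it would lose a factor of two. The next lemma avoids this loss.

**Lemma 3.** *Let $G$ and $G'$ be connected graphs with features, each of nullity at most $\nu$. Form $F$, $Z$, $E_t$ and $[X]$ on their disjoint union. If $[X]$ separates $u\in G$ from $v\in G'$, then $F$ or $E_{\nu+1}$ separates them.*

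**Proof of Lemma 3.** If $\nu=0$, then $Z=0$, and $E_1=[X]$ by Lemma 2. If $E_t=E_{t+1}$ for some $1\le t\le\nu$, the claim follows from (7).

So assume that $\nu\ge1$, that $E_1\subsetneq\dots\subsetneq E_{\nu+1}$, and that $E:=E_{\nu+1}$ does not separate $u$ from $v$. We will show that $F\subseteq E$. This gives $E=[X]$, a contradiction.

First, every class $C$ of $E$ meets both graphs. Indeed, if $C$ meets $G$, then $(\hat A^j\mathbf 1_C)(u)>0$ for large $j$. This signal lies in $E$, so it is also positive at $v$, and $C$ meets $G'$. The converse is symmetric. Therefore

$$\text{a member of } E \text{ that vanishes on } G \text{ or on } G' \text{ is zero.} \tag{8}$$

By (8), restriction embeds $Z\cap E$ into the kernel of $\hat A$ on each of the two graphs. So $\dim(Z\cap E)\le\nu$, and Lemma 2 forces $\dim(Z\cap E_t)=t-1$ for $1\le t\le\nu+1$. Both embeddings are then onto, which gives

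$$Z=(Z\cap E)+\mathbf 1_G\,(Z\cap E).$$

Let $L=E_\nu+(Z\cap E)$. This is a subspace of $E$ in which $E_\nu$ has codimension one. Since $F\subseteq E_\nu+Z$, every $f\in F$ can be written as

$$f=\ell_f+\mathbf 1_G\,z_f,\qquad \ell_f,\ z_f\in L.$$

Let $e\in E_\nu$. Both $\hat A(ef)$ and $\hat A(e\ell_f)$ lie in $E$. Their difference is $\mathbf 1_G\,\hat A(ez_f)$, which vanishes on $G'$ and is therefore zero by (8). The signal $\hat A(ez_f)$ also lies in $E$, and we have just shown that it vanishes on $G$. Applying (8) again, we obtain

$$\hat A(ez_f)=0,\qquad \hat A(ef)=\hat A(e\ell_f)\qquad\text{for all } e\in E_\nu,\ f\in F. \tag{9}$$

Suppose that some $z_f$ lies outside $E_\nu$. Then $L=E_\nu+\mathbb Rz_f$, and the first identity in (9) gives $\hat A(e\ell)\in E_\nu$ for all $e\in E_\nu$ and $\ell\in L$. The second identity, applied to every member of $F$, gives $\hat A(F\cdot E_\nu)\subseteq E_\nu$. This contradicts $E_{\nu+1}\ne E_\nu$.

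So every $z_f$ lies in $E_\nu$, and we may take $e=z_f$ in (9). Then $\hat A(z_f^2)=0$. Since $\hat A$ is nonnegative with positive diagonal, $z_f=0$. Hence $f=\ell_f\in E$. ∎

**Proof of Theorem 4.** The set $\Omega_{n,\nu}$ is a finite disjoint union of cubes, so it is compact. Consider architecture (2) with blocks of size $2n$ and arbitrary perceptrons as row maps. Let $\mathcal C$ be the set of functions on $\Omega_{n,\nu}$ given by $\psi(X\Vert H_{\nu+1})$, where $\psi$ is a continuous scalar row map. For $\nu=0$, use $\psi(H_1)$ instead. These networks have $\mu(\nu)$ concatenations.

Two such networks perform the same sequence of propagations and concatenations. They can therefore be run as one network of the same form, with row maps that act separately on two groups of columns. So $\mathcal C$ is closed under sums and products. It contains the constants, and its members are continuous.

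Suppose that the target network takes different values at $(G,X,u)$ and $(G',X',v)$. The output at a node depends only on its connected component. We may thus pass to the disjoint union of the component of $u$ and the component of $v$. Each has nullity at most $\nu$, and together they have at most $2n$ nodes.

On this union, $[X]$ separates $u$ from $v$. By Lemma 3, so does $F$ or $E_{\nu+1}$. For $\nu=0$ we also have $F\subseteq E_1$. By Lemma 1, some member of $\mathcal C$ takes different values at the two triples.

The Stone–Weierstrass theorem says that the uniform closure of $\mathcal C$ contains every continuous function that agrees at any two points where all members of $\mathcal C$ agree. So the closure contains every coordinate of the target. Run the approximations for all coordinates as one network. Finally, approximate its last row map by a perceptron on the compact set of rows it receives. ∎

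## 4. Trading Mixing for Reach

When $\hat A$ is invertible, Theorem 2 reduces any network to one concatenation, with reach at most $2n$. This is expensive if the original network had constant reach. We show that a cost of this order can be unavoidable, even to save a single concatenation.

**Theorem 5.** *For $k\ge1$ and $\rho\ge3k+3$, there is a connected graph with $O(k\rho)$ nodes, maximum degree at most $10$, invertible $\hat A$, and a scalar feature in $\{-1,0,1\}$, with the following property. The network $M_k$, of mixing depth $2k+1$ and reach $3k+3$, separates two nodes that no network of mixing depth at most $2k$ and reach at most $\rho$ separates.*

**Proof of Theorem 5.** By Bertrand's postulate, choose a prime $q>\max(20k+21,\,2\rho+3)$ with $q=O(\rho)$. Take the Cartesian product of $G_k$ with the path on $\{1,\dots,q-1\}$.

Let $\varphi:\mathbb Z\to\{\pm1\}$ repeat the pattern $1,1,-1,-1$, so that $\varphi(j-1)+\varphi(j+1)=0$ for all $j$. Give the node $(v,j)$ the feature $x(v)\varphi(j)$. The two nodes in question form the set $B_{k+1}\times\{\rho+2\}$.

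*Invertibility.* The eigenvalues of $A+I$ on the product are $\lambda+2\cos(\pi j/q)$, where $1\le j<q$ and $\lambda$ is an eigenvalue of $A+I$ on $G_k$. The number $\lambda$ has degree at most $10k+10$ over $\mathbb Q$. The number $2\cos(\pi j/q)$ equals $\pm(\zeta+\zeta^{-1})$ for a primitive $q$-th root of unity $\zeta$, so it has degree $(q-1)/2>10k+10$. Hence no eigenvalue is zero.

*Removing the ends of the path.* The output of a network of reach at most $\rho$ at a node depends only on the edges, degrees and features within distance $\rho$. For our two nodes, this region avoids both ends of the path. We may therefore replace the path by $\mathbb Z$. Networks are well defined on the resulting locally finite graph.

*Transferring Theorem 1.* Lift the basis of $G_k$ as follows.

- Replace each $\chi$ among $b_i,c_i,d_i,r_i,x_i$ by $\chi\otimes\varphi$.
- Replace each $\chi$ among $a_i$, $p_i$ and the cell indicators by $\chi\otimes\mathbf 1$.

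Since $\varphi^2=1$, the lift preserves all products. The new feature is the lift of $x$, and degrees are constant on each set $C\times\mathbb Z$.

The edges in the $\mathbb Z$ direction contribute nothing when a signal of the first kind is propagated. For a signal of the second kind, they add a positive multiple of that signal. This is the only change to the propagation rule.

All basis signals of the second kind in $\mathrm{Even}_i$ and $\mathrm{Odd}_i$ belong to $\mathrm{Inv}_i$, and those in $\mathrm{All}_i$ belong to $\mathrm{Inv}_{i+1}$. So (4) still holds, and with it (6). No network of mixing depth at most $2k$ separates the two nodes on the infinite graph.

In (3), the signal $y_i$ is now a positive combination of the lifts of $a_{i+1}$ and $p_i$. The feature vanishes on $C_i\times\mathbb Z$, so $h_{i+1}$ is still a positive multiple of the lift of $b_{i+1}$ for $i<k$. The induction in part (a) goes through, and $y_k$ separates the two nodes. ∎

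For fixed $k$, the reach required in Theorem 5 is $\Omega(n)$. Together with Theorem 2, this shows that the worst-case reach needed to simulate a network with one concatenation, on a given input with $n$ nodes and invertible $\hat A$, is $\Theta(n)$.

## 5. Related Work

Abu-El-Haija et al. (2019) separate mixing depth zero from mixing depth one, using the identity activation in their lower bound. Geerts et al. (2020) show that vanilla GCNs cannot simulate color refinement step by step, and that a separate weight on each node's own features repairs this. Their result builds on the correspondence between message passing and color refinement (Xu et al., 2019; Morris et al., 2019). Chen et al. (2020) separate graph neural networks from models that apply a perceptron to precomputed multi-hop features. Dehmamy et al. (2019) study which graph moments GCNs can represent, and the role of residual connections. To our knowledge, no earlier work bounds the number of concatenations needed when arbitrarily deep nonlinear GCNs may run between them.

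Linear lower bounds on the number of *rounds* are known for color refinement (Kiefer & McKay, 2020), walk refinement (Lichter et al., 2019) and spectral invariant networks (Gai et al., 2025). Those bounds charge for every round, and do not imply bounds on mixing depth. By Theorem 2, one concatenation suffices on a graph with invertible $\hat A$, however many refinement rounds it needs.

Our four-node cells are versions of the parity gadget of Cai et al. (1992). Grohe (1999) used such gadgets to control how information spreads under refinement. The new ingredient here is to place the gadget's two inputs at opposite parities, or one of them in the kernel. The passage from separation to approximation through the Stone–Weierstrass theorem follows Azizian & Lelarge (2021).

## 6. Conclusion

We determined how far the expressive advantage of neighborhood mixing extends among networks that access the graph only through $\hat A$. Repeated mixing is necessary: on some bounded-degree graphs, every network of sublinear mixing depth has accuracy close to chance on a task that linear mixing depth solves exactly. The nullity limits this advantage. The exact worst-case mixing depth is $2\nu+1$ on a given input. For uniform approximation on bounded inputs it is $2\nu+2$, or one when $\nu=0$.

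Our upper bounds place no limit on the size of the weights. It remains open how many concatenations are needed when the weights are bounded, where small nonzero eigenvalues may play the role that the kernel plays here.
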